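# Toll Design with Limited Subsidies for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello's lower bounds for the traveling salesman problem (TSP) are revenues of toll schedules, obtained by restricting the dual of the dynamic programming formulation to the span of some basis vectors. These tolls may be negative. We ask what can be earned when the subsidy on each leg is at most $\theta$ times the cost of the return trip. For symmetric metric costs and $0\le\theta\le1$, we show that the worst-case revenue is exactly a fraction $(3+\theta)/4$ of the optimal tour's cost. We then determine how many cost-independent basis vectors are needed to earn the Held-Karp bound on every symmetric metric instance with $n+1$ cities: exactly $2^n-\lceil n/2\rceil$ if $\theta=0$, $2^{\Theta(\sqrt n)}$ for each fixed $0<\theta<1$, and $(1/2+o(1))n^2$ for $1\le\theta<\infty$. Finally, for symmetric metric costs, every optimal solution of Toriello's base approximation automatically obeys the limit $\theta=1$. Its price-directed tours therefore cost $O(\log n)$ times the optimum, and this order is attained in the worst case.

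**Keywords:** traveling salesman problem, approximate linear program, toll design, Held-Karp bound, approximate degree

## 1 Introduction

The *dynamic programming* (DP) formulation of the *traveling salesman problem* (TSP) [2, 10] is a shortest path problem with exponentially many nodes. *Approximate linear programming* (ALP) [5, 20] extracts lower bounds from such a formulation by confining its dual variables to a subspace. Toriello [24] brought this method to the TSP and interpreted each bound as the revenue of a company that carries the salesman between cities for a toll. He obtained the *Held-Karp bound* [11] twice, first with exponentially many basis vectors and then with only $n^2$.

The two constructions differ economically. For symmetric metric costs, the first can be chosen to charge only non-negative tolls. The second may pay the salesman nearly the full cost of a leg on top of carrying him for free. This suggests two questions that, to our knowledge, have not been studied. How much revenue depends on such subsidies? And are subsidies the reason a small basis suffices?

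Let $N=\{1,\dots,n\}$ with $n\ge3$, let city $0$ be the depot, and let $c_{ij}$ be the travel costs. We call $c$ *metric* if it is non-negative and satisfies the triangle inequality. Zero costs are allowed, and symmetry is always stated separately. A state $(i,U)$ records the current city and the set of unvisited cities. The *intermediate* states have $i\in N$ and $U\subseteq N\setminus i$, and the initial and final states are $(0,N)$ and $(0,\varnothing)$. There is a *transition* $(i,U)\to(j,U\setminus j)$ if $j\in U$, and also if $U=\varnothing$ and $j=0\ne i$. The dual of the DP is

$$\max\ y_{0,N} \tag{1a}$$
$$\text{s.t. } y_{i,U}-y_{j,U\setminus j}\le c_{ij}\ \text{ for every transition},\qquad y_{0,\varnothing}=0. \tag{1b}$$

Its value is the optimal tour cost $\mathrm{OPT}(c)$. We call a feasible $y$ a *schedule* and $y_{i,U}-y_{j,U\setminus j}$ the *toll* of the transition. Along every tour, the tolls add up to the *revenue* $y_{0,N}$. For $0\le\theta<\infty$, a schedule has *subsidy rate* $\theta$ if

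$$y_{i,U}-y_{j,U\setminus j}\ge-\theta c_{ji}\ \text{ for every transition}. \tag{2}$$

Rate $0$ forbids subsidies. Equivalently, the approximate cost-to-go $y$ never rises as the salesman proceeds.

Let $R_\theta(c)$ be the value of (1) with the constraints (2) added. A basis spans a space $V$ of functions on the intermediate states, and $R_\theta(V,c)$ is the value when $y$, restricted to those states, must also lie in $V$. Given families $\mathcal U_i^+,\mathcal U_i^-\subseteq2^{N\setminus i}$, the problem $P(\mathcal U)$ of [24] restricts (1) to

$$y_{i,U}=\sum_{W\in\mathcal U_i^+,\ W\subseteq U}\lambda_{i,W}+\sum_{W\in\mathcal U_i^-,\ W\cap U=\varnothing}\mu_{i,W}. \tag{3}$$

That paper studies a sequence $P(\mathcal U_t)$ of these problems, of polynomial dimension for each fixed $t$. The base member $P(\mathcal U_0)$ uses the *affine* schedules

$$y_{i,U}=\pi_{i,\varnothing}+\sum_{k\in U}\pi_{i,k}. \tag{4}$$

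Its value is at least the Held-Karp bound $\mathrm{HK}(c)$, the value of the subtour elimination relaxation [24, Theorem 18]. Equality was shown later [25].

Our contributions are the following.

i) For $0\le\theta\le1$, the infimum of $R_\theta/\mathrm{OPT}$ is $(3+\theta)/4$ over symmetric metric costs and $\theta$ over all metric costs. The symmetric result comes from relating subsidy-free tolls to the two-connected networks of Monma, Munson and Pulleyblank [16].

ii) We find the least dimension of a cost-independent basis that earns the Held-Karp bound at rate $\theta$ on all symmetric metric instances. We obtain it exactly for $\theta=0$, asymptotically for $1\le\theta<\infty$, and up to an absolute constant in the exponent for every rate in between. For any fixed $0<\theta<1$ it is $2^{\Theta(\sqrt n)}$. Thus subsidies of nearly the whole travel cost are unavoidable for polynomial-size bases.

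iii) Toriello [24, Section 4] asks for worst-case guarantees on the tours obtained by following a schedule greedily. For optimal solutions of $P(\mathcal U_0)$, with no added constraints and arbitrary tie-breaking, the worst-case ratio is $\Theta(\log n)$ for symmetric metric costs and $\Theta(n)$ for general metric costs. The logarithmic bound holds because these solutions turn out to have rate $1$.

Exponential lower bounds are known for the size of linear and semidefinite formulations that approximate the metric TSP closely [26], and for the state space of the ng-route relaxation on particular instances [27]. Contribution (ii) is of a different kind. It allows arbitrary basis vectors and does not charge for the exponentially many constraints, and its target is a bound that has a compact formulation. The square root comes from the approximate degree of the OR function [4, 17], which also governs the approximate rank of set disjointness [1, 18, 21].

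Sections 2, 3 and 4 treat the three contributions in order, and Section 5 lists open questions. We write $i$ for the singleton $\{i\}$, $\mathbf 1(\cdot)$ for the indicator of a condition, and $e_U$ for the characteristic vector of $U$. The letter $S$ always denotes a non-empty subset of $N$, and $U$ *splits* $S$ if $\varnothing\ne U\cap S\ne S$. A function of $U$ is identified with its unique multilinear expansion in the *monomials* $\mathbf 1(W\subseteq U)$.

## 2 Revenue under a Subsidy Limit

The constraints (2) give the salesman a new move. An *advance* follows a transition $(i,U)\to(j,U\setminus j)$ at cost $c_{ij}$, and a *retreat* follows it backwards at cost $\theta c_{ji}$. In particular, from a city $j\in N$ he may retreat to any other visited city of $N$, after which $j$ counts as unvisited again.

**Lemma 1.** *For $c\ge0$, $R_\theta(c)$ is the minimum cost of a sequence of advances and retreats from $(0,N)$ to $(0,\varnothing)$.*

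*Proof.* Constraints (1b) and (2) are the dual constraints of this shortest path problem. □

The next lemma explains why rate $1$ is special.

**Lemma 2.** *Let $c$ be metric, and let $y$ be a schedule such that $y_{i,U}$ is non-decreasing in $U$ for each $i\in N$. If (1b) is tight for some transition leaving the depot and for some transition entering it, then $y$ has rate $1$.*

*Proof.* For $i\in N$ and $j\in U$, put $W=U\setminus j$. Then
$$y_{j,W}\le y_{j,W\cup i}\le c_{ji}+y_{i,W}\le c_{ji}+y_{i,U}.$$
Tight transitions have non-negative tolls. If $y_{k,\varnothing}=c_{k0}$, then for $i\in N\setminus k$,
$$y_{i,\varnothing}\ge y_{k,\{i\}}-c_{ki}\ge c_{k0}-c_{ki}\ge-c_{0i}.$$
If $y_{0,N}-y_{k,N\setminus k}=c_{0k}$, then for $j\in N\setminus k$ we have $y_{j,N\setminus j}\le c_{jk}+y_{k,N\setminus\{j,k\}}\le c_{jk}+y_{k,N\setminus k}$. Hence $y_{0,N}-y_{j,N\setminus j}\ge c_{0k}-c_{jk}\ge-c_{j0}$. □

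By shortcutting, the exact cost-to-go satisfies these hypotheses, so $R_1=\mathrm{OPT}$ for metric costs. Taking convex combinations of schedules gives

$$R_\theta(c)\ge\theta\,\mathrm{OPT}(c)+(1-\theta)R_0(c),\qquad 0\le\theta\le1. \tag{5}$$

To study $R_0$, define

$$z^S_{i,U}=\mathbf 1(S\subseteq U)+\mathbf 1\big(S\cap(U\cup i)\ne\varnothing\big). \tag{6}$$

These are the control zones and moats of [13], in the form given to them in [24]. We have $z^S_{0,N}=2$ and $z^S_{0,\varnothing}=0$. The toll of $z^S$ is $1$ on the first entry into $S$, where $j\in S\subseteq U$. It is also $1$ on the last exit, where $i\in S$ and $S\cap U=\varnothing$. In both cases exactly one of $i,j$ lies in $S$, and all other tolls are $0$.

For symmetric $c$, let $\mathrm{EC}(c)$ be the minimum cost of a two-edge-connected multigraph on $N\cup0$.

**Proposition 3.** *If $c$ is symmetric and metric, then $R_0(c)\ge\mathrm{EC}(c)$. Equality holds if $N\cup0$ can be partitioned into pairs of cities at distance zero.*

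*Proof.* Let $y_{i,U}$ be the minimum cost of a multigraph on $N\cup0$ with at least $z^S_{i,U}$ edges leaving each set $S$. Then $y_{0,N}=\mathrm{EC}(c)$ and $y_{0,\varnothing}=0$. No requirement rises along a transition, so all tolls are non-negative. Adding the edge $ij$ to a multigraph that is feasible for $(j,U\setminus j)$ makes it feasible for $(i,U)$, so (1b) holds.

For the second claim, call each pair a *site*. Among the cheapest two-edge-connected multigraphs on the sites, let $F$ have the fewest edges. Contracting the pairs shows $c(F)\le\mathrm{EC}(c)$. Suppose $v$ is a cut vertex of $F$, and take edges $uv,vw$ into different components of $F-v$. They lie on edge-disjoint cycles, so a cut containing both has at least four edges. Replacing them by $uw$ therefore preserves two-edge-connectivity and does not increase the cost, a contradiction.

Let $s$ be the depot's site and $t$ a neighbor of $s$. Since $F$ has no cut vertex, it has an *st-numbering* [14]: an order of the sites from $s$ to $t$ in which every other site has both an earlier and a later neighbor. Delete one copy of $st$, orient the other edges forward, and list these arcs in the order of their tails. Every site except $s$ is a head, every site except $t$ is a tail, and the last arc enters $t$.

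Write $v',v''$ for the cities of site $v$, with $s''=0$. Advance to $s'$ and process each arc $(u,v)$ as follows, starting at $u'$.

- If this is the last arc leaving $u$ and $u\ne s$, advance to $u''$.
- Advance to $v'$ if it is unvisited, and then in either case to $v''$.
- If there is a next arc, with tail $w$, retreat from $v''$ to $w'$.

All arcs entering a site precede all arcs leaving it. Hence $u''$ and $v''$ are unvisited, and $w'$ is visited, when these steps require it. At rate $0$, processing $(u,v)$ costs $c_{uv}$. After the last arc every city is visited, and we advance to the depot. The total cost is $c(F)$, and Lemma 1 applies. □

We can now give our first main result.

**Theorem 4.** *Let $0\le\theta\le1$. Then $R_\theta(c)\ge\frac{3+\theta}{4}\mathrm{OPT}(c)$ for all symmetric metric $c$, and $R_\theta(c)\ge\theta\,\mathrm{OPT}(c)$ for all metric $c$. Neither factor can be replaced by a larger one independent of $n$.*

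*Proof.* For symmetric metric costs, $\mathrm{OPT}\le\frac43\mathrm{EC}$ [16]. To recall why, let $F$ be two-edge-connected and let $T$ be its set of odd-degree vertices. Every $T$-cut has at least three edges, so some $T$-join costs at most $c(F)/3$ [7]. Adding it to $F$ gives an Eulerian multigraph, which can be shortcut to a tour. Both lower bounds now follow from (5), Proposition 3 and $R_0\ge0$.

For tightness in the symmetric case, join the depot to a city $t$ by three internally disjoint paths of $L\ge2$ unit edges, and use shortest path distances. A tour expands into a closed walk in this graph. The walk's edge multiplicities have constant parity along each path, and at least one path is even. Each path has at most one unused edge, so an even path contributes at least $2(L-1)\ge L$ and an odd path at least $L$. Thus $\mathrm{OPT}\ge4L-2$.

Now advance along the first path to $t$ and retreat to that path's first interior city. Advance to the first interior city of the second path, follow it to $t$, and return along the third. Lemma 1 gives $R_\theta\le3L+1+\theta(L-1)$, and we let $L\to\infty$.

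In the general case, let $N$ consist of cities $g,h$ and $n-2$ leaves. Take shortest path distances in the digraph with an arc $(0,h)$ of cost $1$ and zero-cost arcs $(g,0)$, $(h,l)$ and $(l,g)$ for every leaf $l$. Each leaf requires its own passage through $(0,h)$, so $\mathrm{OPT}=n-2$. On the other hand, the salesman can advance to $h$ and then serve each leaf by advancing through it to $g$, retreating to $h$ between leaves. Hence $R_\theta\le1+\theta(n-3)$. □

**Remark 5.** The subsidy-free bound thus attains exactly the ratio $3/4$ that is conjectured for the Held-Karp bound [8]. However, it is NP-hard to compute. For symmetric costs in $\{1,2\}$, the inequalities $\mathrm{EC}\le R_0\le\mathrm{OPT}$ show that $R_0=n+1$ exactly when the unit-cost edges contain a tour.

## 3 The Smallest Bases for the Held-Karp Bound

We now fix the basis before the costs are known, as is the case for all bases listed in [24, Table 1].

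**Definition 6.** A space $V$ *earns the fraction $\rho$ at rate $\theta$* if $R_\theta(V,c)\ge\rho\,\mathrm{HK}(c)$ for every symmetric metric $c$ on $N\cup0$. Let $m(n,\theta)$ be the least dimension of a space that earns the fraction $1$ at rate $\theta$.

For $0<\varepsilon\le1$, put $D(n,\varepsilon)=\min\{n,\sqrt{n\ln(1/\varepsilon)}\}$, and let $D(n,0)=n$.

**Theorem 7.**

*i) $m(n,0)=2^n-\lceil n/2\rceil$.*

*ii) As $n\to\infty$, $\log m(n,\theta)=\Theta(\log n+D(n,\theta))$ uniformly for $0<\theta\le1$.*

*iii) Uniformly for $1\le\theta<\infty$, we have $n^2/2-O(n\log n)\le m(n,\theta)\le\binom{n+1}{2}$.*

In particular, a sequence of rates $\theta\le1$ permits polynomial dimension exactly when $1-\theta=O(\log^2n/n)$. The proof occupies the next three subsections.

### 3.1 Cut Metrics and Gates

The *cut metric* $c^S$ has $c^S_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $c^S_{ij}=0$ otherwise. Clearly $\mathrm{HK}(c^S)=\mathrm{OPT}(c^S)=2$.

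**Lemma 8.** *$V$ earns the fraction $\rho$ at rate $\theta$ if and only if $R_\theta(V,c^S)\ge2\rho$ for every $S$.*

*Proof.* Necessity is clear. For symmetric metric $c$, the degree equations can be dropped from the undirected subtour relaxation without changing its value [9, 16]. By duality there are weights $w_S\ge0$ with $\sum_Sw_Sc^S\le c$ and $2\sum_Sw_S=\mathrm{HK}(c)$. If $y^S$ attains $R_\theta(V,c^S)$, then $\sum_Sw_Sy^S$ is a schedule for $c$ with rate $\theta$ and revenue at least $\rho\,\mathrm{HK}(c)$. □

**Definition 9.** For $0\le\theta\le1$, a *$\theta$-gate* for $S$ is a function $\beta(U)$ that depends only on $U\cap S$, equals $1$ if $S\subseteq U$, equals $-1$ if $S\cap U=\varnothing$, and satisfies $|\beta(U)|\le\theta$ if $U$ splits $S$.

**Lemma 10.** *If $\beta$ is a $\theta$-gate for $S$, then $y_{i,U}=1+\mathbf 1(i\notin S)\beta(U)$ is a schedule for $c^S$ with rate $\theta$ and revenue $2$.*

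*Proof.* We have $y_{0,N}=2$ and $y_{0,\varnothing}=0$. Transitions that do not cross the cut have toll $0$. A transition entering $S$ has toll $\beta(U)$ with $U\cap S\ne\varnothing$. A transition leaving $S$ has toll $-\beta(U)$ with $S\not\subseteq U$. Both tolls lie in $[-\theta,1]$. □

**Example 11.** The only $0$-gate gives the schedule $z^S$. The construction in [24, Theorem 18], applied to $z^S$, corresponds to $\beta(U)=2|U\cap S|/|S|-1$. For $|S|\ge3$, it pays $1-2/|S|$ to a salesman who re-enters $S$ for its last city.

The lower bounds rest on two lemmas, which show that good schedules must resemble those of Lemma 10.

**Lemma 12.** *Let $y$ be a schedule for $c^S$ with revenue $2$. Then $y_{i,U}=z^S_{i,U}$ whenever $i\in S$ or $U$ does not split $S$.*

*Proof.* Each such state lies on a tour that visits $S$ consecutively. This tour costs $2$, so (1b) is tight along it for both $y$ and $z^S$. □

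Call a transition *internal* if it does not cross the cut $S$. For any $y$, define

$$f(U)=y_{1,U}-y_{1,N\setminus(U\cup1)},\qquad U\subseteq N\setminus1. \tag{7}$$

The map $y\mapsto f$ is linear and does not depend on $S$.

**Lemma 13.** *Let $|S|\le n-3$ and $y_{0,\varnothing}=0$, and suppose every internal toll of $y$ has absolute value at most $\gamma$.*

*a) If $i,i'\notin S$ and $U\cap S=U'\cap S$, then $|y_{i,U}-y_{i',U'}|\le3n\gamma$.*

*b) Suppose also that $|S|\ge3$, $1\notin S$, and all other tolls are at least $-\theta$. Then $|f(U)-y_{0,N}|\le6n\gamma$ if $S\subseteq U$, and $|f(U)|\le2\theta+12n\gamma$ if $U$ splits $S$.*

*Proof.* Put $T=N\setminus S$ and $B=U\cap S$. Each of the two states in (a) is joined to a state $(j,B)$ with $j\in T$ by at most $|T|$ internal transitions, ignoring direction. This includes the two depot states. For distinct $j,k,l\in T$, both $(j,B)$ and $(k,B)$ are two internal transitions away from $(l,B\cup\{j,k\})$. The two states are therefore joined by at most $2|T|+4\le3n$ internal transitions, which proves (a).

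The first claim of (b) follows by comparing the two terms of (7) with $y_{0,N}$ and $y_{0,\varnothing}$.

For the second, fix distinct $i,j\in T$. Consider the states $(k,W\cup j)$ with $k\in S$ and $W\subseteq S\setminus k$. The argument for (a), applied inside $S$, shows that their values are all within $3n\gamma$ of some number $a$. Given $\varnothing\ne B\subsetneq S$, choose $k\in B$ and $l\in S\setminus B$. The transitions
$$(i,B\cup j)\to(k,(B\setminus k)\cup j)\quad\text{and}\quad(l,B\cup j)\to(j,B)$$
give $y_{i,B\cup j}\ge a-\theta-3n\gamma$ and $y_{j,B}\le a+\theta+3n\gamma$. By (a), $|y_{1,U}-a|\le\theta+6n\gamma$ whenever $U$ splits $S$. This bound applies to both terms of (7). □

### 3.2 No Subsidies and Full Subsidies

*Proof of Theorem 7(i).* Let $y$ have rate $0$ and revenue $2$ for $c^S$. If $i\notin S$ and $U$ splits $S$, the state $(i,U)$ has a predecessor and a successor whose current cities lie in $S$. Both have value $1$ by Lemma 12, so $y_{i,U}=1$. Together with Lemma 12 this gives $y=z^S$. By Lemma 8, $V$ earns the fraction $1$ at rate $0$ if and only if it contains every $z^S$.

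It remains to find the linear dependencies among these $2^n-1$ functions on the intermediate states. Suppose $\sum_Sa_Sz^S=0$. For $i\ne j$ and $U\subseteq N\setminus\{i,j\}$, subtracting the equations at $(i,U)$ and $(j,U)$ gives
$$\sum_{W\subseteq N\setminus(U\cup\{i,j\})}(a_{W\cup i}-a_{W\cup j})=0.$$
By induction on $|W|$, $a_{W\cup i}=a_{W\cup j}$ for all $W\subseteq N\setminus\{i,j\}$. Hence $a_S$ depends only on $|S|$.

Such coefficient vectors correspond bijectively to functions $h$ on $\{0,\dots,n\}$ with $h(0)=0$, through $h(|U|)=\sum_{S\subseteq U}a_S$. In these terms the dependency reads
$$h(u)+h(n)-h(n-1-u)=0,\qquad u=0,\dots,n-1.$$
Adding the equations for $u$ and $n-1-u$ shows that this system is equivalent to $h(n)=0$ and $h(u)=h(n-1-u)$. Together with $h(0)=0$, it has a solution space of dimension $\lceil n/2\rceil-1$. The rank is therefore $2^n-\lceil n/2\rceil$. □

For the remaining lower bounds we count leading monomials, a standard device in algebraic complexity. Fix a total order on $2^N$ in which smaller sets come first.

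*Proof of Theorem 7(iii).* With $k=\min S$, the function $\beta_k(U)=2\cdot\mathbf 1(k\in U)-1$ is a $1$-gate for $S$. The resulting schedules lie in the span of the constant function, the functions $\mathbf 1(i<k)\beta_k(U)$ for $k\ge2$, and the functions $\mathbf 1(i=l)\beta_k(U)$ for $k<l$. There are $\binom{n+1}{2}$ of these, so Lemmas 8 and 10 give the upper bound.

Now let $V$ attain $m=m(n,\theta)$. Write each $y\in V$ uniquely as $y_{i,U}=\sum_{W\subseteq U}\lambda_{i,W}$, with $\lambda_{i,W}=0$ for $i\in W$. The *leading set* of $y\ne0$ is the last $W$ for which the vector $(\lambda_{i,W})_{i\in N}$ is non-zero.

For each $S$ with $|S|\le n-3$, choose a schedule in $V$ with rate $\theta$ and revenue $2$ for $c^S$. Its internal tolls vanish because $\theta$ is finite. By Lemmas 12 and 13(a), it is constant for $i\in S$, and for all $i\notin S$ it is the same non-constant function of $U\cap S$. Its leading set $W_S$ is thus a non-empty subset of $S$, and the leading coefficient vector is a non-zero multiple of $e_{N\setminus S}$.

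Let $r_W$ be the rank of $\{e_{N\setminus S}:W_S=W\}$. By triangularity, $\sum_Wr_W\le m$. In particular, at most $m$ leading sets occur. A subspace of dimension $r$ contains at most $2^r$ zero-one vectors, so at most $2^{r_W}$ sets $S$ have $W_S=W$.

Consider $G\subseteq N$ with $1\le|G|\le n-3$. It has at least $2^{|G|-1}$ non-empty subsets, so some leading set $W\subseteq G$ satisfies $r_W\ge|G|-1-\log_2m$. Start with $|G|=n-3$, choose such a $W$, delete one of its elements from $G$, and repeat. The chosen sets are distinct, so
$$m\ge\binom{n-3}{2}-(n-3)\log_2m.$$
Since $m\le\binom{n+1}{2}$, the lower bound follows. □

### 3.3 Partial Subsidies

For $0\le\varepsilon<1$, let $d(\nu,\varepsilon)$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $|p(k)|\le\varepsilon$ for $k=1,\dots,\nu$. Clearly $1\le d(\nu,\varepsilon)\le d(\nu,0)=\nu$.

**Lemma 14** ([4, 17])**.** *With absolute constants, $d(\nu,\varepsilon)=\Omega(D(\nu,\varepsilon))$ for $0\le\varepsilon<1$, and $d(\nu,\varepsilon)=O(D(\nu,\varepsilon))$ for $\varepsilon\le1/3$.*

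*Proof.* For $2^{-\nu}\le\varepsilon\le1/3$, the least degree of a polynomial that approximates the OR of $\nu$ bits within $\varepsilon$ is $\Theta(\sqrt{\nu\log(1/\varepsilon)})$ [4]; see also [6, Theorem 1]. The polynomial may be taken univariate in the number of ones. Any $p$ as above gives the approximation $1-p$. Conversely, an $\varepsilon/2$-approximation $P$ gives $p=(1-P)/(1-P(0))$. Smaller errors are covered by monotonicity and $d\le\nu$.

For $\varepsilon>1/3$ we use the following form of Markov's inequality [17]. If $p$ varies by at most $b$ on $\{0,\dots,\nu\}$ and $|p'|\ge a>0$ somewhere in $[0,\nu]$, then $\deg p\ge\sqrt{a\nu/(a+b)}$. Taking $a=1-\varepsilon$ and $b=1+\varepsilon$ gives $d\ge\sqrt{(1-\varepsilon)\nu/2}\ge\frac12\sqrt{\nu\ln(1/\varepsilon)}$. □

Using all monomials up to this degree would cost an extra logarithm in the exponent. We avoid it by combining a coefficient bound of the kind used in [22] with the sampling argument of Bruck and Smolensky [3].

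**Lemma 15.** *Let $0<\varepsilon\le1/3$ and $d=d(\nu,\varepsilon)$. There is a function $q$ on the subsets of a $\nu$-element set, with $O(\nu\,256^d/\varepsilon^2)$ monomials, such that $q(\varnothing)=1$ and $|q(X)|\le2\varepsilon$ for all $X\ne\varnothing$.*

*Proof.* Define the *weight* of a function as the sum of the absolute values of its multilinear coefficients. Weight is subadditive and submultiplicative. Let $p$ attain $d$ and put $h=\lfloor\nu/d\rfloor$. Newton interpolation at $0,h,\dots,dh$ gives
$$p(|X|)=\sum_{r=0}^d\Delta_r\binom{|X|/h}{r},\qquad|\Delta_r|\le2^r.$$
The function $|X|/h$ has weight $\nu/h\le2d$, so the $r$-th binomial coefficient has weight at most $\binom{2d+r-1}{r}\le2^{2d+r-1}$. Hence $p(|X|)=1+\sum_{W\ne\varnothing}a_W\mathbf 1(W\subseteq X)$ with $A=\sum_{W\ne\varnothing}|a_W|\le16^d$.

Draw $M=\lceil2(\nu+1)A^2/\varepsilon^2\rceil$ non-empty sets $W_t$ independently with probabilities $|a_W|/A$, and let
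$$q(X)=1+\frac AM\sum_{t=1}^M\operatorname{sign}(a_{W_t})\,\mathbf 1(W_t\subseteq X).$$
Then $q(\varnothing)=1$, and $q(X)$ has expectation $p(|X|)$. By Hoeffding's inequality, the two differ by more than $\varepsilon$ with probability at most $2e^{-(\nu+1)}<2^{-\nu}$. Some draw therefore works for all $X$. □

**Proposition 16.** *For $0<\theta<1$, some basis of the form (3), of dimension $2^{O(\log n+D(n,\theta))}$, earns the fraction $1$ at rate $\theta$.*

*Proof.* We construct a family $\mathcal W\ni\varnothing$ such that every $S$ has a $\theta$-gate in the span of the functions $\mathbf 1(W\subseteq U)$ and $\mathbf 1(W\cap U=\varnothing)$ with $W\in\mathcal W$, $W\subseteq S$. By Lemmas 8 and 10, we can then take $\mathcal U_i^+=\mathcal U_i^-=\{W\in\mathcal W:i\notin W\}$, for a dimension of at most $2n|\mathcal W|$. If $\theta<e^{-n}$, the family $\mathcal W=2^N$ suffices.

Suppose $e^{-n}\le\theta\le1/2$. Apply Lemma 15 to $N$ with $\varepsilon=\theta/5$, and let $\mathcal W$ index the monomials of $q$. Define
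$$\beta_S(U)=\frac{q(S\setminus U)-q(S\cap U)}{1-q(S)}.$$
This function lies in the required span and has the required values $\pm1$. If $U$ splits $S$, then $|\beta_S(U)|\le4\varepsilon/(1-2\varepsilon)\le\theta$. Lemma 14 and the inequality $\ln(1/\theta)\le D(n,\theta)$ give the bound on $|\mathcal W|$.

Finally, suppose $\theta>1/2$. Let $K=\min\{n,\lfloor1/(2-2\theta)\rfloor\}$, and partition $N$ into $K$ blocks of size at most
$$\lceil n/K\rceil\le1+4n(1-\theta)\le1+4n\ln(1/\theta).$$
Carry out the construction for rate $1/2$ within each block, and let $\mathcal W$ be the union of the resulting families. A block of size $\nu$ contributes $2^{O(\sqrt\nu)}$ sets, so $|\mathcal W|$ is as required.

For each block $B$ that meets $S$ we have a $\frac12$-gate for $S\cap B$. Let $\beta_S$ be the average of these gates. If $U$ splits $S$, then at least one of them is at most $1/2$ and at least one is at least $-1/2$. Hence $|\beta_S(U)|\le1-1/(2K)\le\theta$. □

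The matching lower bound holds for arbitrary bases.

**Proposition 17.** *Let $n\ge7$, $s=\lfloor(n-1)/2\rfloor$ and $0\le\theta<\rho\le1$. If $V$ earns the fraction $\rho$ at rate $\theta$, then $\dim V\ge2^{d(s-1,\,\theta/\rho)}$.*

*Proof.* Write $d=d(s-1,\theta/\rho)$. For each $s$-element set $S\subseteq N\setminus1$, take a schedule in $V$ with rate $\theta$ and revenue at least $2\rho$ for $c^S$. Let $f_S$ be the function (7) divided by this revenue. The functions $f_S$ span a space of dimension at most $\dim V$.

By Lemma 13 with $\gamma=0$, $f_S$ depends only on $U\cap S$. It equals $1$ if $S\subseteq U$, and it has absolute value at most $\theta/\rho$ if $U$ splits $S$. Its average over the sets $U\subseteq S$ with $|S\setminus U|=k$ is a polynomial in $k$ of degree at most $\deg f_S$ [15]. Hence $\deg f_S\ge d$, and the last monomial of $f_S$ is indexed by a subset of $S$ with at least $d$ elements.

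A fixed set of that size lies in at most a fraction $(s/(n-1))^d\le2^{-d}$ of the sets $S$. Thus at least $2^d$ different last monomials occur, and functions with different last monomials are linearly independent. □

*Proof of Theorem 7(ii).* The case $\theta=1$ follows from part (iii). For $\theta<1$, Proposition 16 gives the upper bound. Proposition 17 and Lemma 14 give $\log m(n,\theta)=\Omega(D(n,\theta))$. Since $m(n,\theta)\ge m(n,1)$, part (iii) also gives $\log m(n,\theta)=\Omega(\log n)$. □

Settling for part of the Held-Karp bound does not change the picture.

**Corollary 18.** *Fix $0<\theta<1$. At rate $\theta$, dimension $\binom{n+1}{2}$ suffices to earn the fraction $\theta$, while the least dimension that earns a fixed fraction $\rho\in(\theta,1]$ is $2^{\Theta(\sqrt n)}$. At rate $0$ and for $n\ge7$, every space of dimension less than $2^{\lfloor(n-3)/2\rfloor}$ has revenue $0$ on some cut metric.*

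*Proof.* For the upper bounds, multiply schedules of rate $\theta/\rho$ by $\rho$, allowing $\rho=\theta$. The lower bound follows from Proposition 17 and Lemma 14. At rate $0$, positive revenue on all cut metrics means that some fraction $\rho>0$ is earned, by Lemma 8. Proposition 17 then applies with $d(s-1,0)=s-1$. □

For fixed $t$, the basis of $P(\mathcal U_t)$ therefore earns only the fraction $\theta+o(1)$ at a fixed rate $\theta<1$. The growth in dimension also persists when zero distances are excluded.

**Proposition 19.** *Fix $0\le\theta<\rho\le1$. If $R_\theta(V,c)\ge\rho\,\mathrm{HK}(c)$ for all symmetric metrics with values in $\{1,n^2\}$, then $\dim V\ge2^{\Omega(\sqrt n)}$.*

*Proof.* We use the following form of the approximate rank bound for disjointness. Consider the matrix with entries $\mathbf 1(X\subseteq Y)$, where $X,Y$ are subsets of a $4t$-element set and $|X|=t$. Every real matrix within $1/12$ of it in each entry has rank $2^{\Omega(\sqrt t)}$. This follows from [21, Theorem 1.4], applied to the $(2t,t,\mathrm{AND})$-pattern matrix, which is a submatrix up to transposition and rescaling of the two values; see also [18].

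Choose the $4t$ elements in $N\setminus\{1,2\}$, with $t=\lfloor(n-2)/4\rfloor$. For $S=X\cup2$, use the rescaled metric with cost $1$ across the cut and $\gamma=n^{-2}$ elsewhere. Its Held-Karp bound is at least $2$. Define $f_S$ as in the proof of Proposition 17.

The matrix with entries $f_{X\cup2}(Y\cup2)$ has rank at most $\dim V$. By Lemma 13(b), an entry is $1+O(1/n)$ if $X\subseteq Y$, and otherwise has absolute value at most $\theta/\rho+O(1/n)$. Fix $k$ with $(\theta/\rho)^k<1/12$. For large $n$, the entrywise $k$-th power is within $1/12$ of $\mathbf 1(X\subseteq Y)$, and its rank is at most $(\dim V)^k$. □

Table 1 collects the results of the last two sections.

| Subsidy rate | $\inf R_\theta/\mathrm{OPT}$, symmetric metric | $\inf R_\theta/\mathrm{OPT}$, metric | $m(n,\theta)$ |
|---|---|---|---|
| $\theta=0$ | $3/4$ | $0$ | $2^n-\lceil n/2\rceil$ |
| fixed $0<\theta<1$ | $(3+\theta)/4$ | $\theta$ | $2^{\Theta(\sqrt n)}$ |
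| $1\le\theta<\infty$ | $1$ | $1$ | $(1/2+o(1))n^2$ |

Table 1: Worst-case revenue with an unrestricted basis, and the least dimension that earns the Held-Karp bound on all symmetric metric instances.

## 4 Price-Directed Tours

A *price-directed tour* of a schedule $y$ starts at $(0,N)$ and always takes a transition minimizing $c_{ij}+y_{j,U\setminus j}$, with ties broken arbitrarily. A bounded subsidy rate allows us to apply the nearest neighbor analysis of Rosenkrantz, Stearns and Lewis [19].

**Proposition 20.** *Let $c$ be symmetric and metric, and let $y$ be a schedule of rate $\theta$. Every price-directed tour of $y$ costs at most*
$$y_{0,N}+(1+\theta)\left(\tfrac12+\ln(n+1)\right)\mathrm{OPT}(c).$$

*Proof.* Call $c_{ij}$ minus the toll the *slack* of a transition. The tour's cost is $y_{0,N}$ plus the sum of its slacks. Let $\ell_i$ be the least travel cost among the transitions available when the tour leaves $i$. The chosen transition has minimum slack, so by (2) that slack is at most $(1+\theta)\ell_i$.

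If the tour leaves $i$ before it leaves $j$, then $\ell_i\le c_{ij}$. Hence $c_{ij}\ge\min\{\ell_i,\ell_j\}$ for all pairs. Sort the values as $\ell_{(1)}\ge\dots\ge\ell_{(n+1)}$. Shortcutting an optimal tour to the first $k\ge2$ cities in this order gives $k\ell_{(k)}\le\mathrm{OPT}$. Also $2\ell_{(1)}\le\mathrm{OPT}$, and summing proves the claim. □

To apply this to $P(\mathcal U_0)$ we need the following known fact, whose short proof we include.

**Lemma 21** ([25])**.** *Every affine schedule has revenue at most $\mathrm{HK}(c)$.*

*Proof.* Let $x$ be optimal for the directed subtour relaxation. For each $k\in N$, the cut constraints give an acyclic unit flow $f^k\le x$ from $0$ to $k$. It vanishes on arcs entering $0$ or leaving $k$. Since $x$ has unit degrees, $f^k=x$ on arcs leaving $0$ or entering $k$.

For each arc with $x_{ij}>0$, draw a set $U$ containing each $k$ with probability $f^k_{ij}/x_{ij}$. Then $(i,U)\to(j,U\setminus j)$ is a transition, so its expected toll is at most $c_{ij}$. Multiply by $x_{ij}$ and sum over the arcs. The terms $\pi_{i,\varnothing}$ cancel by conservation of $x$, and the terms $\pi_{i,k}$ cancel by conservation of $f^k$. What remains is $y_{0,N}\le\sum c_{ij}x_{ij}$. □

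**Theorem 22.** *Let $c$ be symmetric and metric. Every optimal solution of $P(\mathcal U_0)$ has subsidy rate $1$, and each of its price-directed tours costs at most $2(1+\ln(n+1))\,\mathrm{OPT}(c)$.*

*Proof.* Let $y$ be optimal and of the form (4). By [24, Theorem 18], $y_{0,N}\ge\mathrm{HK}(c)$. Fix distinct $k,l\in N$. We show that $\pi_{l,k}\ge0$.

On the instance $c'$ obtained by deleting $k$, define
$$y'_{i,U}=\begin{cases}y_{i,U\cup k}-\pi_{l,k},&l\in U,\\ y_{i,U},&l\notin U.\end{cases}$$
On intermediate states this equals $y_{i,U}+\mathbf 1(l\in U)(\pi_{i,k}-\pi_{l,k})$, so it is affine. If $l\notin U$, the toll of $y'$ from $(i,U)$ to city $j$ is the same as that of $y$. If $l\in U$, it is the toll of $y$ from $(i,U\cup k)$ to $j$. For $j=l$, this uses $y_{l,W}+\pi_{l,k}=y_{l,W\cup k}$. Thus $y'$ is a schedule for $c'$.

Deleting a city from a symmetric metric instance does not increase the Held-Karp bound [23]. By Lemma 21,
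$$y_{0,N}-\pi_{l,k}\le\mathrm{HK}(c')\le\mathrm{HK}(c)\le y_{0,N},$$
so $\pi_{l,k}\ge0$.

It follows that $y_{i,U}$ is non-decreasing in $U$. Some transition leaving the depot is tight, or we could raise $y_{0,N}$. Some transition entering the depot is tight, or we could raise $y_{0,N}$ and all $\pi_{i,\varnothing}$ together. Lemma 2 gives rate $1$, and Proposition 20 with $y_{0,N}\le\mathrm{OPT}(c)$ gives the bound. □

The logarithm cannot be removed, and neither can the symmetry assumption.

**Example 23.** Suppose all costs are at least $1$ and $\mathrm{OPT}=n+1$. Charging a toll of $1$ on every transition is then optimal for $P(\mathcal U_0)$, and the price-directed tours are exactly the nearest neighbor tours. For infinitely many $n$, Hougardy and Wilde [12] give Euclidean instances of this kind in which such a tour has ratio at least $\frac14\log_2(n+1)-1$.

For an asymmetric instance, let $n=2k$. Take the directed cycle $0,1,\dots,2k,0$, add arcs from $k$ to every larger city, and use unit-length shortest path distances. Then $0,1,\dots,k,2k,2k-1,\dots,k+1,0$ is a nearest neighbor tour. Its cost is at least $(k-1)(k+2)$, while $\mathrm{OPT}=2k+1$. This linear ratio is the worst possible order, since every tour of a metric instance costs at most $(n+1)\mathrm{OPT}$.

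## 5 Conclusions

On symmetric metric instances, forbidding subsidies costs at most a quarter of the revenue. Its effect on the basis is much greater. The dimension needed for the Held-Karp bound is quadratic at rate $1$, is $2^{\Theta(\sqrt n)}$ at every fixed rate strictly between $0$ and $1$, and is almost $2^n$ at rate $0$.

Two questions about dimension remain. Our quadratic lower bound covers every finite rate, but its proof needs legs of cost zero to carry no subsidy. We do not know whether $o(n^2)$ basis vectors can earn the Held-Karp bound when (2) is dropped altogether. We also do not know whether $\log m(n,\theta)/\sqrt n$ converges for fixed $0<\theta<1$.

Finally, Example 23 uses one particular optimal solution of $P(\mathcal U_0)$. It leaves open whether every symmetric metric instance has some optimal affine schedule whose price-directed tours are within a constant factor of the optimum.
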